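# A sharp threshold for the Füredi–Komlós law in stochastic blockmodel and latent position graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang (2018) proved a central limit theorem for the outlying eigenvalues of a fixed stochastic blockmodel, including repeated ones. We determine how small an eigenvalue can be before this theorem fails. It holds, with the same centering and variance, for each leading eigenvalue of order larger than $n^{5/6}$ in every sequence of latent position graphs. No assumption on rank, smoothness or eigengaps is needed. At order $n^{5/6}$ it fails for a three-block model, whose limiting distribution has infinite variance. With a corrected centering, the critical exponent is $3/4$.

## 1. Introduction

Füredi and Komlós (1981) showed that the largest eigenvalue of a dense Erdős–Rényi graph has normal fluctuations of constant order. A natural extension concerns the stochastic blockmodel $\mathrm{SBM}(\pi,B)$. Here $n$ vertices receive independent labels with distribution $\pi$, and vertices labelled $i$ and $j$ are joined independently with probability $B_{ij}$.

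Let $A$ be the adjacency matrix, let $P=(p_{rs})$ be its expectation given the labels $X$, and put
$$E=A-P,\qquad V=\mathbb E[E^2\mid X]=\operatorname{diag}\Big(\sum_s p_{rs}(1-p_{rs})\Big)_{r\le n}.$$
Write $\hat\lambda_k$ and $\lambda_k$ for the eigenvalues of $A$ and $P$, and $u_k$ for orthonormal eigenvectors of $P$. Set
$$\eta_k=\frac{u_k^\top Vu_k}{\lambda_k},\qquad \sigma_k^2=\operatorname{Var}(u_k^\top Eu_k\mid X).$$

**Theorem 1** (Tang, 2018, Theorem 3). *For a fixed stochastic blockmodel, or a fixed generalized random dot product graph, each nonzero eigenvalue of $P$ and the corresponding eigenvalue of $A$ satisfy*
$$\frac{\hat\lambda_k-\lambda_k-\eta_k}{\sigma_k}\overset{d}{\longrightarrow}\mathcal N(0,1).\tag{1.1}$$

Remarkably, no eigengap is assumed. Tang's argument is that the randomness of the labels splits a repeated eigenvalue, which he deduces from a limit theorem of Koltchinskii and Giné (2000). It requires a model of finite rank that does not change with $n$, so that $\lambda_k$ has order $n$. See also Athreya et al. (2022).

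Later work relaxes these requirements but assumes a gap. Chakrabarty et al. (2020), Fan et al. (2022) and Bhattacharya et al. (2026) treat low-rank means with much smaller eigenvalues, provided these are separated by constant factors. Chatterjee and Huang (2024) treat a fixed Lipschitz graphon with a spectral gap. Aalipur (2026) treats simple eigenvalues of any fixed graphon, and lists repeated eigenvalues and graphons depending on $n$ as further problems.

This paper asks how far random labels can replace an eigengap. We prove (1.1) for all kernels once $\lambda_k\gg n^{5/6}$, and we construct a blockmodel showing that this condition cannot be weakened. The main ingredient is a proof that vertex sampling separates the leading eigenvalues of *every* bounded kernel matrix. Gap estimates such as those of Nguyen et al. (2017) rely on independent entries and do not apply to such matrices.

## 2. Main results

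**Definition.** Let $F$ be a distribution on a measurable space $\mathcal X$, and let $\kappa:\mathcal X^2\to[0,1]$ be symmetric and measurable. Draw $X_1,\dots,X_n$ independently from $F$ and put $p_{rs}=\kappa(X_r,X_s)$. A *latent position graph* has a symmetric adjacency matrix whose entries $a_{rs}$, $r\le s$, are independent $\mathrm{Bernoulli}(p_{rs})$ variables given $X=(X_1,\dots,X_n)$.

Both $F$ and $\kappa$ may depend arbitrarily on $n$. The index $k$ is fixed. Eigenvalues are listed in decreasing order, and eigenvectors are chosen measurably.

**Theorem 2.** *For any sequence of latent position graphs with $\lambda_k/n^{5/6}\to\infty$ in probability,*
$$\hat\lambda_k-\lambda_k-\eta_k=u_k^\top Eu_k+o_{\mathbb P}(1).$$
*Consequently (1.1) holds whenever $1/\sigma_k=O_{\mathbb P}(1)$, for example when $\kappa$ is bounded away from $0$ and $1$.*

**Remark.** The same proof, applied to $-A$ and $-P$, covers the most negative eigenvalues. For a fixed kernel, the spectrum of $P/n$ converges to that of the integral operator (Koltchinskii and Giné, 2000). Theorem 2 therefore includes every nonzero eigenvalue of every fixed graphon, whatever its multiplicity.

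The next result shows that Theorem 2 is sharp, already in rank three.

**Theorem 3.** *Let $n^{4/5}\le L=O(n^{5/6})$ and consider $\mathrm{SBM}(\pi,B)$ with*
$$\pi=(\tfrac13,\tfrac13,\tfrac13),\qquad B=\theta\theta^\top+\frac{3L}{n}I,\qquad \theta=(\tfrac23,\tfrac23,\tfrac13)^\top.$$
*Then $\lambda_2/L\to1$ in probability, and*
$$\hat\lambda_2-\lambda_2-\eta_2=u_2^\top Eu_2+\frac{n^{5/2}}{L^3}\,\zeta_n+o_{\mathbb P}(1).$$
*Here $\zeta_n$ depends only on the labels and, for independent standard normal $Z_1,Z_2$,*
$$\zeta_n\overset d\longrightarrow\zeta=\frac{32\sqrt2}{3^8}\,\frac{Z_2^2}{(16Z_1^2+3Z_2^2)^{3/2}}.$$
*If $L/n^{5/6}\to c\in(0,\infty)$, the statistic in (1.1) with $k=2$ converges to a distribution with positive mean and infinite variance. If $L/n^{5/6}\to0$, it tends to $+\infty$ in probability.*

The exponent arises as follows. Sampling splits the double eigenvalue by about $L/\sqrt n$. The edge noise acts on average like the matrix $V/\lambda_2$, of norm about $n/L$, and $\eta_2$ is its first-order effect. Its second-order effect has size $(n/L)^2/(L/\sqrt n)=n^{5/2}/L^3$.

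This suggests centering at $\lambda_k(P+V/\lambda_k)$. Centerings of this kind appear, for separated eigenvalues, in Chakrabarty et al. (2020), Fan et al. (2022) and Bhattacharya et al. (2026). Without separation, this centering has a second threshold.

**Theorem 4.** *(a) For any sequence of latent position graphs with $\mathbb P(\lambda_k\ge n^{3/4}\log n)\to1$, there is a unit vector $v=v(X)$ with $\|v\|_\infty=o_{\mathbb P}(1)$ such that*
$$\hat\lambda_k-\lambda_k(P+V/\lambda_k)=v^\top Ev+o_{\mathbb P}(1).$$
*If $\kappa$ is bounded away from $0$ and $1$, the left side divided by $\operatorname{Var}(v^\top Ev\mid X)^{1/2}$ is asymptotically standard normal.*

*(b) There are stochastic blockmodels with edge probabilities in $\{\frac14,\frac34\}$ and $\lambda_2$ of order $n^{3/4}/\sqrt{\log n}$ for which $\hat\lambda_2-\lambda_2(P+V/\lambda_2)\to+\infty$ in probability.*

Thus the first threshold is exact, while the second is determined up to a power of $\log n$. Both positive results rest on the following theorem, which involves only the latent positions.

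**Theorem 5.** *Let $P=(h(X_r,X_s))_{r,s\le n}$, where $h$ is any symmetric measurable kernel with $|h|\le1$. Suppose that $\lambda_k$ has a median $\ell\ge n^{3/4}$. Let $g:\mathcal X\to[0,1]$ be measurable and $G=\operatorname{diag}(g(X_r))$. All of $F,h,g$ may depend on $n$.*

*(a) There is a constant $C$, depending only on $k$, such that for $y\ge1$ and $1\le d\le n-k$,*
$$\mathbb P\big(\lambda_{k+d}\ge\ell/2,\ \lambda_k-\lambda_{k+d}\le yd\big)\le Cy\,\frac{n^{3/2}\sqrt{\log n}}{\ell^2}.$$

*(b) For deterministic $1\le a\le\ell/\sqrt n$,*
$$\lambda_k(P+aG)=\lambda_k+a\,u_k^\top Gu_k+O_{\mathbb P}\Big(\frac{a\sqrt{n\log n}+a^2\sqrt n}{\ell}\Big).$$

*(c) If $\ell\ge n^{3/4}\log n$, then for deterministic $1\le a\le n^{1/4}$,*
$$\sum_{k<j\le\sqrt n}\frac1{\lambda_k(P+aG)-\lambda_j(P+aG)}=o_{\mathbb P}(1).$$

**Remark.** For two equally likely blocks with $B=I$, the probability that $\lambda_1-\lambda_2\le y$ has order $y/\sqrt n$ when $1\le y\le\sqrt n$. So for $d=1$ and $\ell\asymp n$, part (a) is optimal up to the factor $\sqrt{\log n}$.

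## 3. Proof of Theorem 5

Throughout, $n$ is large, and $C,c>0$ depend only on $k$. We use Weyl's inequality, Cauchy interlacing and the following standard facts.

* *Efron–Stein* (Boucheron et al., 2013). If $Z$ is a function of independent variables and $Z_r$ does not depend on the $r$-th one, then $\operatorname{Var}Z\le\sum_r\mathbb E(Z-Z_r)^2$.
* *Matrix Rademacher bound* (Tropp, 2012). For symmetric $m\times m$ matrices with $\|\sum C_r^2\|\le b$ and independent uniform signs, $\mathbb P(\|\sum\pm C_r\|\ge x)\le2me^{-x^2/(2b)}$.
* *Matrix Chernoff bound* (Tropp, 2012). For independent $m\times m$ matrices $0\preceq C_r\preceq bI$ with $\sum\mathbb EC_r\preceq\mu I$, and for $x\ge\mu$, we have $\mathbb P(\|\sum C_r\|\ge x)\le m(e\mu/x)^{x/b}$.
* *Ostrowski's theorem* (Horn and Johnson, 2013). If $D\succ0$, then $\lambda_j(D^{1/2}MD^{1/2})$ equals $\lambda_j(M)$ times a number in $[\lambda_{\min}(D),\lambda_{\max}(D)]$.

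Put
$$\tau=\ell/8,\qquad\beta=n/\tau^2,\qquad\varepsilon=\sqrt{n\log n}/\ell.$$
Then $1/n\le\beta\le64n^{-1/2}$ and $\sqrt\beta\le C\varepsilon\to0$. For a symmetric matrix $M$ define
$$\Psi(M)=\sum_{i\le k}\log\max\{\lambda_i(M)/\tau,1\},$$
where missing eigenvalues contribute zero. No term increases on passing to a principal submatrix. Let $\Pi(M)$ be the projection onto those of the first $k$ eigenvectors whose eigenvalues are at least $\tau$.

We first outline the argument. The idea is to delete a few vertices at random. If eigenvalues crowded near $\lambda_k$, the deletion would spread them apart and leave $\Psi$ unexpectedly large. But the surviving vertices are again an i.i.d. sample, and this determines the mean of $\Psi$ accurately.

Fix $t\in[1/n,1/(8k)]$, and assume that either $g\equiv1$ or $t\le n^{-1/2}$. Put $\rho=t\varepsilon$ if $g\equiv1$, and $\rho=t\varepsilon+t^2\sqrt n$ otherwise. Keep each vertex $r$ independently with probability $e^{-tg(X_r)}$, and let $P_T$ be the submatrix on the set $T$ of kept vertices. Define
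$$\tilde P=e^{-tG/2}Pe^{-tG/2},$$
$$\Delta_1=\mathbb E[\Psi(P_T)\mid X]-\Psi(\tilde P),\qquad \Delta_2=\Psi(\tilde P)-\Psi(P)+t\operatorname{tr}(\Pi(P)G).$$
We will show that
$$\mathbb E[\Delta_1+\Delta_2]\le C\rho,\tag{3.1}$$
whereas for every $X$,
$$\Delta_1\ge-Ct\varepsilon,\qquad\Delta_2\ge-C\rho.\tag{3.2}$$
Moreover, if $g\equiv1$, $t\ge\beta$ and $\lambda_{k+d}\ge\ell/2$, then
$$\Delta_1\ge c\sqrt{td/n}-\log(\lambda_k/\lambda_{k+d})-Ct\varepsilon.\tag{3.3}$$
The theorem will follow from these three estimates.

**Two variational inequalities.** Suppose that $W$ has at most $k$ columns and $S=W^\top W\succ0$. If $W^\top MW\succeq S\Lambda S-R$ with $\Lambda\succ0$ and $R\succeq0$, then
$$\Psi(M)\ge\log\det(\Lambda/\tau)+\log\det S-\tau^{-1}\operatorname{tr}(S^{-1}R).\tag{3.4}$$
Indeed, the compression of $M$ by the isometry $WS^{-1/2}$ dominates $S^{1/2}\Lambda S^{1/2}-S^{-1/2}RS^{-1/2}$. The subtracted matrix lowers the eigenvalues by nonnegative amounts that sum to $\operatorname{tr}(S^{-1}R)$. The function $\log\max\{x/\tau,1\}$ is nondecreasing and $\tau^{-1}$-Lipschitz, so (3.4) follows.

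Now let $M$ have order at most $n$ and entries in $[-1,1]$. Write $M=M_+-M_-$ for its positive and negative parts. Let $H$ be its spectral projection onto $[\tau,\infty)$, and put $Q=H+2M_-/\tau$. Since $(M^2)_{rr}\le n$,
$$H_{rr}\le\beta,\qquad Q_{rr}\le\beta+2\sqrt n/\tau\le C\varepsilon,\qquad\|Q\|\le2n/\tau.$$
Let $O$ have at most $k$ orthonormal columns, with $HO=O$ and $M_+\succeq O\Lambda O^\top$ for some $\Lambda\succ0$. If $D=I+Y$ is diagonal and nonnegative, and $O^\top DO\succeq I/2$, then
$$\Psi(D^{1/2}MD^{1/2})\ge\log\det(\Lambda/\tau)+\operatorname{tr}O^\top YO-\operatorname{tr}O^\top YQYO.\tag{3.5}$$
To see this, apply (3.4) with $W=D^{1/2}O$, $S=I+O^\top YO$ and $R=O^\top YM_-YO$, noting that $M_-O=0$. Then use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, together with $OO^\top\preceq H$.

By the *standard choice* in (3.5) we mean the eigenvectors and eigenvalues that define $\Pi=\Pi(M)$. For this choice $\log\det(\Lambda/\tau)=\Psi(M)$.

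**Proof of Eq. (3.1).** *Step 1: deleting one vertex.* Let $\delta_r$ be the decrease in $\Psi(M)$ when vertex $r$ is deleted. The standard choice with $Y=-e_re_r^\top$ gives
$$0\le\delta_r\le(1+C\varepsilon)\Pi_{rr}.\tag{3.6}$$
In particular, $\sum_r\delta_r\le2k$ and $\sum_r\delta_r^2\le4k\beta$.

Let $P_m$ be the kernel matrix of $m\le n$ independent points. Efron–Stein gives $\operatorname{Var}\Psi(P_m)\le4k\beta$, and the same bound holds for the sum of the first $k-1$ terms of $\Psi$. Hence the last term, $\varphi_m=\log\max\{\lambda_k(P_m)/\tau,1\}$, has variance at most $C\beta$. Since $\log8$ is a median of $\varphi_n$, we get $\mathbb E\varphi_n=\log8+O(\sqrt\beta)$ and
$$\lambda_k=\ell+O_{\mathbb P}(\sqrt n).\tag{3.7}$$
For $m\ge n_0=\lceil(1-\frac1{4k})n\rceil$, exchangeability gives
$$\mathbb E\varphi_n-\mathbb E\varphi_m\le\mathbb E\Psi(P_n)-\mathbb E\Psi(P_m)\le\sum_{j=m+1}^n\frac{2k}j\le\frac23.$$
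Thus $\mathbb E\varphi_m\ge1$, and Chebyshev's inequality gives $\mathbb P(\lambda_k(P_m)<\tau)\le C\beta$.

*Step 2: tilting the distribution.* We use the familiar fact that $n$ samples barely detect a tilt of size $n^{-1/2}$; compare Chatterjee (2019). For $0\le\alpha\le t$ let $dF_\alpha=z_\alpha^{-1}e^{-\alpha g}dF$, where $z_\alpha=\int e^{-\alpha g}dF$. A subscript $\alpha$ denotes sampling from $F_\alpha$.

If $g\equiv1$, then $F_\alpha=F$. Otherwise $\alpha\le n^{-1/2}$, and for $m\le n$,
$$\chi^2(F_\alpha^{\otimes m}\,\|\,F^{\otimes m})\le(1+4\alpha^2)^n-1\le Cn\alpha^2.$$
In either case Cauchy–Schwarz gives, for $n_0\le m\le n$,
$$\mathbb P_\alpha(\lambda_k(P_m)<\tau)\le C\varepsilon,\qquad\big|(\mathbb E_\alpha-\mathbb E)\operatorname{tr}(\Pi(P)G)\big|\le C\rho/t.\tag{3.8}$$

*Step 3: inserting one vertex.* Put $\psi(m,\alpha)=\mathbb E_\alpha\Psi(P_m)$. We claim that
$$\psi(m+1,\alpha)-\psi(m,\alpha)\ge(1-C\varepsilon)\,k/m\qquad(n_0\le m<n).\tag{3.9}$$
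The increment of $\Psi$ is always nonnegative. Suppose that $\lambda_k(P_m)\ge\tau$, and let $O,\Lambda$ contain the first $k$ eigenvectors and eigenvalues of $P_m$. Put
$$p=(h(X_r,X_{m+1}))_{r\le m},\qquad b=\Lambda^{-1}O^\top p.$$
Then $\|b\|^2\le\beta$ and $b^\top\Lambda b\le n/\tau$. Form $W$ by appending the row $b^\top$ to $O$. We have $S=I+bb^\top$ and
$$W^\top P_{m+1}W=S\Lambda S+\big(h(X_{m+1},X_{m+1})-b^\top\Lambda b\big)bb^\top.$$
So (3.4), with $R=(1+n/\tau)bb^\top$, yields
$$\Psi(P_{m+1})-\Psi(P_m)\ge(1-3\beta)\|b\|^2.\tag{3.10}$$

We bound the mean of $\|b\|^2$ by symmetrization, as in Rudelson (1999). Take a second independent sample $X'_1,\dots,X'_m$. Let $\bar P$ be the kernel matrix of all $2m$ points, with columns $p_r$ and $p'_r$. Set
$$N=(\bar P^2+\tau^2I)^{-1/2},\qquad C_r=N(p_rp_r^\top-p'_rp_r'^{\top})N,\qquad\Xi=\Big\|\sum_rC_r\Big\|.$$
Both $\|Np_r\|^2$ and $\|Np'_r\|^2$ are at most $2\beta$, so $\sum C_r^2\preceq4\beta N\bar P^2N\preceq4\beta I$. Exchanging $X_r$ with $X'_r$ conjugates all the summands by one permutation matrix and reverses the sign of the $r$-th. Hence $\Xi$ has the distribution of $\|\sum\pm C_r\|$, and $\Xi\le C\varepsilon$ with probability at least $1-1/n$.

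Let $(\lambda,u)$ be a unit eigenpair of $P_m$ with $\lambda\ge\tau$, and extend $u$ by $m$ zeros. Then $\sum_r(p_r^\top u)^2=\lambda^2$. Writing $\omega=\sum_r(p_r'^{\top}u)^2$, we have
$$|\lambda^2-\omega|\le\Xi\,(\lambda^2+\omega+\tau^2),\qquad\text{so}\qquad\omega/\lambda^2\ge1-3\Xi.$$
Summing over the first $k$ eigenpairs shows that the average of $\|b\|^2$ over the $m$ choices $X_{m+1}=X'_r$ is at least $(1-3\Xi)k/m$. Together with (3.8) and (3.10), this proves (3.9).

*Step 4: conclusion.* By (3.9) with $m=n-1$, the matrix $P$ satisfies $\mathbb E_\alpha\sum_r\delta_r\ge k(1-C\varepsilon)$. Since $\operatorname{tr}\Pi\le k$, the upper bound (3.6) then forces
$$\mathbb E_\alpha\sum_r|\delta_r-\Pi_{rr}|\le C\varepsilon.$$
Put $\bar g_\alpha=\int g\,dF_\alpha=-\partial_\alpha\log z_\alpha$. The variable $\Psi(P)-\delta_r$ does not depend on $X_r$, so
$$\partial_\alpha\psi(n,\alpha)=-\mathbb E_\alpha\sum_r(g(X_r)-\bar g_\alpha)\delta_r\le-\mathbb E_\alpha\operatorname{tr}(\Pi G)+k\bar g_\alpha+C\varepsilon.$$
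Integrating and using (3.8), we obtain
$$\psi(n,t)\le\mathbb E\Psi(P)-t\,\mathbb E\operatorname{tr}(\Pi G)-k\log z_t+C\rho.\tag{3.11}$$

The size $|T|$ is $\mathrm{Binomial}(n,z_t)$, and given $T$ the kept points are i.i.d. from $F_t$. Thus $\mathbb E\Psi(P_T)=\mathbb E\psi(|T|,t)$. For $m\ge n_0$, (3.9) and concavity of the logarithm give
$$\psi(m,t)-\psi(n,t)\le k(1-C\varepsilon)\log\frac mn\le k(1-C\varepsilon)\Big(\log z_t+\frac m{nz_t}-1\Big).$$
The event $|T|<n_0$ has probability at most $e^{-cn}$. Its contribution is negligible, because $0\le\Psi\le k\log n$ and $t\varepsilon\ge n^{-3/2}$. As $|\log z_t|\le t$, we conclude that
$$\mathbb E\Psi(P_T)\le\psi(n,t)+k\log z_t+Ct\varepsilon.$$
Combining this with (3.11) proves (3.1).

**Proof of Eq. (3.2).** If $g\equiv1$, then $\tilde P=e^{-t}P$, and $\Delta_2\ge0$ by the definition of $\Psi$. Otherwise use the standard choice for $M=P$ with $Y=e^{-tG}-I$. Since $Y\succeq-tG$ and $\|Y\|\le t$, we get $\Delta_2\ge-kt^2\|Q\|\ge-Ct^2\sqrt n$.

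For $\Delta_1$, condition on $X$ and take
$$M=\tilde P,\qquad D=I+Y=\operatorname{diag}\big(e^{tg(X_r)}\mathbf 1\{r\in T\}\big).$$
Then $D^{1/2}\tilde PD^{1/2}$ is $P_T$ padded with zeros. The $Y_{rr}$ are independent and centered, with $|Y_{rr}|\le1$ and variance at most $2t$. Hence
$$\mathbb E[Y\mid X]=0,\qquad\mathbb E[YQY\mid X]\preceq Ct\varepsilon I.\tag{3.12}$$
The matrix Chernoff bound shows that $\|\sum_{r\notin T}He_re_r^\top H\|\le1/2$, except with probability at most $n(e/4)^{1/(2\beta)}\le e^{-c\sqrt n}$. Outside the exceptional event $HDH\succeq H/2$, so (3.5) applies to every permitted $O$ simultaneously. On the exceptional event, the left side of (3.5) is nonnegative and the right side is at most $C\log n$, so the resulting error is $o(t\varepsilon)$. The standard choice and (3.12) now give $\Delta_1\ge-Ct\varepsilon$.

**Proof of Eq. (3.3).** We keep $M,D,Y$ as above, but let $O$ depend on $Y$. Put $q=d+1$ and $U=[u_k,\dots,u_{k+d}]$. Let $(y_j,v_j)_{j\le q}$ be orthonormal eigenpairs of $U^\top YU$, and let $\bar y$ be the mean of the $y_j$. For each $j$, apply (3.5) with
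$$O=[u_1,\dots,u_{k-1},Uv_j],\qquad\Lambda=e^{-t}\operatorname{diag}(\lambda_1,\dots,\lambda_{k-1},\lambda_{k+d}).$$
Here $\log\det(\Lambda/\tau)=\Psi(\tilde P)-\log(\lambda_k/\lambda_{k+d})$.

Let $s_j=\operatorname{sgn}(y_j-\bar y)$, with mean $\bar s$. Average the $q$ inequalities with weights $\frac1q+\frac{s_j-\bar s}{2q}$, which lie in $[0,2/q]$ and sum to one. The last column of $O$ contributes $\bar y+\frac1{2q}\sum_j|y_j-\bar y|$ to the linear term, and at most $\frac2q\operatorname{tr}U^\top YQYU$ to the quadratic term. By (3.12),
$$\Delta_1\ge\tfrac12\,\mathbb E\big[\|(U^\top YU)_0\|_1\mid X\big]-\log(\lambda_k/\lambda_{k+d})-Ct\varepsilon.\tag{3.13}$$
Here $Z_0$ denotes the traceless part of $Z$, and $\|Z\|_p^p=q^{-1}\operatorname{tr}|Z|^p$.

It remains to bound this expectation, still conditionally on $X$. Let $w_r^\top$ be the rows of $U$, so that $\sum w_rw_r^\top=I$ and $\|w_r\|^2\le\beta$. Put
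$$C_r=\min\{1,\sqrt{q/n}/\|w_r\|\}\,w_rw_r^\top,\qquad Z=\sum_rY_{rr}C_r.$$
Multiplying independent centered summands by numbers in $[0,1]$ cannot increase the expected norm of their sum, by convexity and Jensen's inequality. It therefore suffices to bound $\mathbb E\|Z_0\|_1$ from below.

Let $\vartheta=\mathbb EY_{rr}^2=e^t-1\ge\beta$. Rows with $\|w_r\|^2\ge q/(2n)$ carry at least half of $\sum\|w_r\|^2=q$. Since $q\ge2$,
$$\mathbb E\|Z_0\|_2^2=\frac{\vartheta(1-1/q)}q\sum_r\|w_r\|^2\min\{\|w_r\|^2,q/n\}\ge\frac{\vartheta q}{8n}.$$
We also have $\sum C_r^2\preceq(q/n)I$ and $\sum\operatorname{tr}C_r^4\le(q/n)^2\beta q$. Using $\mathbb EY_{rr}^4\le\vartheta$ and $\operatorname{tr}(C_rC_sC_rC_s)\le\operatorname{tr}(C_r^2C_s^2)$, we obtain
$$\mathbb E\|Z_0\|_4^4\le16\,\mathbb E\|Z\|_4^4\le16(3\vartheta^2+\vartheta\beta)(q/n)^2\le64(\vartheta q/n)^2.$$
Hölder's inequality gives
$$\mathbb E\|Z_0\|_1\ge\frac{(\mathbb E\|Z_0\|_2^2)^{3/2}}{(\mathbb E\|Z_0\|_4^4)^{1/2}}\ge c\sqrt{td/n}.$$
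With (3.13), this proves (3.3).

**Proof of part (a).** We may assume $y\le\ell^2/(n^{3/2}\sqrt{\log n})$, since otherwise the bound is trivial. We may also assume $d\le4n^2/\ell^2$, since otherwise $\|P\|_F\le n$ makes the event empty.

Take $g\equiv1$ and $t=C_1y^2dn/\ell^2$, with $C_1$ a large constant. Then $\beta\le t\le4C_1/\log n$. By (3.1) and (3.2), the variable $\Delta_1+Ct\varepsilon$ is nonnegative and has mean $O(t\varepsilon)$. On the event in (a), (3.3) shows that it is at least
$$c\sqrt{C_1}\,yd/\ell-2yd/\ell\ge yd/\ell.$$
Markov's inequality bounds the probability by $Ct\varepsilon\ell/(yd)=O(yn^{3/2}\sqrt{\log n}/\ell^2)$.

**Proof of part (b).** Replacing $g$ by $1-g$, it suffices to prove (b) and (c) with $-aG$ in place of $aG$. Take $t=a/\ell\in[1/n,n^{-1/2}]$ and write $\tilde\lambda_j=\lambda_j(\tilde P)$. Ostrowski's theorem and (3.7) give $\tilde\lambda_k=\ell+O_{\mathbb P}(\sqrt n)$.

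By (3.1) and (3.2), $\mathbb E|\Delta_2|\le C\rho$. The same bound holds when $\Psi$ and $\Pi$ are defined with $k-1$ in place of $k$, keeping $\tau$ and $n_0$. Indeed, the choice of $\ell$ as a median entered (3.1) only through the first bound in (3.8), which remains true for $\lambda_{k-1}$. Subtracting the two estimates gives
$$\log(\tilde\lambda_k/\lambda_k)=-t\,u_k^\top Gu_k+O_{\mathbb P}(\rho).$$
By (3.7), this implies $\tilde\lambda_k=\lambda_k-a\,u_k^\top Gu_k+O_{\mathbb P}(\ell\rho)$.

The matrix $\tilde P-zI$ is congruent to $P-ze^{tG}$. Therefore $\tilde\lambda_j=\lambda_j\big(P-\tilde\lambda_j(e^{tG}-I)\big)$ for every $j$, and Weyl's inequality gives
$$|\tilde\lambda_j-\lambda_j(P-aG)|\le2t|\tilde\lambda_j-\ell|+t^2\ell.\tag{3.14}$$
For $j=k$, the right side is $O_{\mathbb P}(a\sqrt n/\ell)$. This proves (b).

**Proof of part (c).** The matrix $\tilde P$ is itself generated by a kernel bounded by one, and $\tilde\lambda_k$ has a median in $[e^{-t}\ell,\ell]$. Put
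$$\gamma_d=\frac{d}{\tilde\lambda_k-\tilde\lambda_{k+d}}\quad\text{if }\tilde\lambda_{k+d}\ge\ell/2,\qquad\gamma_d=0\quad\text{otherwise}.$$
Part (a) gives $\mathbb P(\gamma_d\ge x)\le C/(x\log^{3/2}n)$ for $0<x\le1$. Hence
$$\mathbb E\min\{\gamma_d,1\}\le C\,\frac{\log\log n}{\log^{3/2}n}.$$
Grouping the indices dyadically, with $O(\log n)$ groups, we obtain
$$\sum_{k<j\le\sqrt n}\frac1{\tilde\lambda_k-\tilde\lambda_j}\le\sum_{d=1,2,4,\dots}\gamma_d+O_{\mathbb P}(\sqrt n/\ell)=o_{\mathbb P}(1).$$
In particular $\tilde\lambda_k-\tilde\lambda_{k+1}\to\infty$ in probability. Since $t\sqrt n\le1/\log n$, (3.14) gives
$$\lambda_k(P-aG)-\lambda_j(P-aG)\ge(1-2t)(\tilde\lambda_k-\tilde\lambda_j)-o_{\mathbb P}(1)$$
uniformly in $j>k$. Part (c) follows. ∎

## 4. Proof of Theorem 2 and Theorem 4(a)

Assume the hypothesis of Theorem 4(a), which is weaker than that of Theorem 2. Let $\ell$ be the smallest median of $\lambda=\lambda_k$. We work on the event $\lambda\ge n^{3/4}\log n$.

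Let $U=[u_1,\dots,u_m]$ contain the eigenvectors of $P$ with eigenvalues above $\lambda/2$. Then $m\le4n^2/\lambda^2\le\sqrt n$. Define
$$M=U^\top(P+V/\lambda)U,\qquad\mu_j=\lambda_j(M).$$
Let $v$ be $U$ times the $k$-th unit eigenvector of $M$. Since $UU^\top\preceq4P^2/\lambda^2$, we have $\|v\|_\infty^2\le4n/\lambda^2$, and the same bound holds for $u_k$. We shall prove
$$\hat\lambda_k=\lambda_k(M+U^\top EU)+o_{\mathbb P}(1),\tag{4.1}$$
$$\mu_k=\lambda_k(P+V/\lambda)+o_{\mathbb P}(1),\qquad\gamma:=\sum_{j\ne k}|\mu_k-\mu_j|^{-1}=o_{\mathbb P}(1),\tag{4.2}$$
$$\lambda_k(M+U^\top EU)=\mu_k+v^\top Ev+o_{\mathbb P}(1).\tag{4.3}$$
These give the expansion in Theorem 4(a). Under the hypothesis of Theorem 2 we shall also prove
$$\mu_k=\lambda_k+\eta_k+o_{\mathbb P}(1),\qquad v^\top Ev=u_k^\top Eu_k+o_{\mathbb P}(1),\tag{4.4}$$
which gives the expansion in Theorem 2.

Given $X$, both quadratic forms are sums of independent centered terms of size at most $8n/\lambda^2\to0$. Their variances are at least $\min_{r,s}p_{rs}(1-p_{rs})$. The normal limits therefore follow from the Lindeberg–Feller theorem.

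We use three more standard facts.

* Given $X$, we have $\mathbb P(\|E\|>C(\sqrt n+x))\le4e^{-x^2}$ (Vershynin, 2018, Corollary 4.4.8).
* *Hanson–Wright* (Rudelson and Vershynin, 2013). If $\xi$ has independent centered entries in $[-1,1]$, then
$$\mathbb P(|\xi^\top N\xi-\mathbb E\xi^\top N\xi|>x)\le2\exp\big(-c\min\{x^2/\|N\|_F^2,\,x/\|N\|\}\big).$$
* *Schur complements.* If $z$ is the $j$-th eigenvalue of $\begin{pmatrix}M_1&N\\N^\top&M_2\end{pmatrix}$ and $zI\succ M_2$, then Sylvester's law of inertia gives
$$z=\lambda_j\big(M_1+N(zI-M_2)^{-1}N^\top\big).\tag{4.5}$$
If instead $M_2$ is a scalar larger than $z$, the same holds with index $j-1$ on the right.

**Proof of Eq. (4.1).** Condition on $X$ and put $R=\sum_{j>m}u_ju_j^\top/(\lambda-\lambda_j)$. Apply (4.5) to $A$, split along the range of $U$, with $z=\hat\lambda_k=\lambda+O_{\mathbb P}(\sqrt n)$. The off-diagonal block involves only $E$. By the resolvent identity, the inverse in (4.5) differs from $R$ by $O_{\mathbb P}(\sqrt n/\lambda^2)$ in norm. Hence
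$$\hat\lambda_k=\lambda_k\big(U^\top(A+ERE)U\big)+O_{\mathbb P}(n^{3/2}/\lambda^2).$$

With $\nu_{rs}=p_{rs}(1-p_{rs})$, direct computation gives
$$\mathbb E[ERE]_{rr}=\sum_s\nu_{rs}R_{ss},\qquad\mathbb E[ERE]_{rs}=\nu_{rs}R_{rs}\quad(r\ne s).\tag{4.6}$$
We can write $R-I/\lambda=\phi(P)$ with $|\phi(x)|\le2|x|/\lambda^2$. Each row of this matrix therefore has Euclidean norm at most $2\sqrt n/\lambda^2$. It follows that $\|\mathbb E[ERE]-V/\lambda\|\le Cn^{3/2}/\lambda^2$.

For a unit vector $w$, the linear map from $(E_{rs})_{r\le s}$ to $Ew$ has norm at most $\sqrt2$. Thus $w^\top EREw$ is a quadratic form in these entries whose matrix has rank at most $n$ and norm at most $4/\lambda$. Apply Hanson–Wright on a $1/4$-net, of size at most $9^m$, of the unit sphere in the range of $U$. This gives
$$\|U^\top(ERE-\mathbb E[ERE])U\|=O_{\mathbb P}(\sqrt{nm}/\lambda)=O_{\mathbb P}(n^{3/2}/\lambda^2).$$
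Since $n^{3/2}/\lambda^2\to0$, (4.1) follows.

**Proof of Eq. (4.2).** Take $a=n/\ell$ and $g(x)=\int\kappa(x,y)(1-\kappa(x,y))\,dF(y)$. Hoeffding's inequality gives $\|V-nG\|=O_{\mathbb P}(\sqrt{n\log n})$. With (3.7), this implies
$$\|V/\lambda-aG\|=o_{\mathbb P}(1).\tag{4.7}$$
By interlacing, $\mu_j\le\lambda_j(P+V/\lambda)$ for all $j\le m$. For $j\le k$, (4.5) shows that the difference is $O(n^2/\lambda^3)=o(1)$. This proves the first assertion. It also shows, uniformly in $j$, that
$$\mu_j\le\lambda_j(P+aG)+o_{\mathbb P}(1),\quad\text{with equality for }j\le k.\tag{4.8}$$
Theorem 5(c) now shows that the terms of $\gamma$ with $j>k$ sum to $o_{\mathbb P}(1)$. If $k>1$, the same result at index $k-1$ gives $\mu_{k-1}-\mu_k\to\infty$ in probability. This handles the remaining $k-1$ terms.

**Proof of Eq. (4.3).** We rescale by inverse gaps, in the spirit of Jirak and Wahl (2023). Work in an eigenbasis of $M$ and write $W=U^\top EU$. Then $W_{kk}=v^\top Ev$ and $\mathbb E[W_{ij}^2\mid X]\le1$.

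Let a prime denote deletion of the $k$-th row and column, and put
$$w=(W_{jk})_{j\ne k},\qquad\Gamma=\operatorname{diag}(|\mu_j-\mu_k|^{-1/2})_{j\ne k}.$$
Markov's inequality shows that $\|\Gamma W'\Gamma\|_F$ and $\|\Gamma w\|^2$ are $O_{\mathbb P}(\gamma)$. Fix $\delta>0$ and let $z_\pm=\mu_k+W_{kk}\pm\delta$. In operator norm,
$$\Gamma(M'+W'-z_\pm I)\Gamma=\operatorname{diag}(\operatorname{sgn}(\mu_j-\mu_k))_{j\ne k}+o_{\mathbb P}(1).$$
So, with probability tending to one, $M'+W'-z_\pm I$ is invertible and has $k-1$ positive eigenvalues. Its Schur complement in $M+W-z_\pm I$ is $\mp\delta+O_{\mathbb P}(\gamma)$. Hence $M+W$ has $k-1$ eigenvalues above $z_+$ and $k$ eigenvalues above $z_-$. This proves (4.3).

**Proof of Eq. (4.4).** Now $\ell/n^{5/6}\to\infty$. Apply Theorem 5(b) with $a=n/\ell$ at each index $j\le k$. Each $\lambda_j$ has median at least $\ell$, so every error term is
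$$O_{\mathbb P}\big(n^{3/2}\sqrt{\log n}/\ell^2+n^{5/2}/\ell^3\big)=o_{\mathbb P}(1).$$
By (4.7) and (4.8), in the original basis $u_1,\dots,u_m$ we have $\mu_j=M_{jj}+o_{\mathbb P}(1)$ for $j\le k$. Since $M_{kk}=\lambda_k+\eta_k$, the first assertion follows.

Let $\Pi_j$ project onto the first $j$ coordinates of $\mathbb R^m$, and let $\Pi'_j$ project onto the first $j$ eigenvectors of $M$. They coincide if $j=0$ or $j=m$. Otherwise, for $j\in\{k-1,k\}$,
$$\tfrac12(\mu_j-\mu_{j+1})\|\Pi'_j-\Pi_j\|_F^2\le\operatorname{tr}\big((\Pi'_j-\Pi_j)M\big)=\sum_{i\le j}(\mu_i-M_{ii})=o_{\mathbb P}(1).$$
These gaps diverge by (4.2). Subtracting the projections for $k$ and $k-1$ gives $\|vv^\top-u_ku_k^\top\|_F=o_{\mathbb P}(1)$. The square of this norm bounds the conditional variance of $v^\top Ev-u_k^\top Eu_k$, which proves the second assertion. ∎

## 5. Proof of Theorem 3 and Theorem 4(b)

**Proof of Theorem 3.** Write the diagonal matrix of block sizes as
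$$N=\tfrac n3I+\sqrt{n/3}\;\Xi.$$
The diagonal of $\Xi$ converges in distribution to $\mathcal N(0,I-\frac13\mathbf 1\mathbf 1^\top)$.

The space of vectors that are constant on blocks is invariant under $P$ and $V$. On its orthogonal complement, $P=0$ and $\|V\|\le n$. In the basis of normalized block indicators,
$$P=bb^\top+LI+s\,\Xi,\qquad b=N^{1/2}\theta,\qquad s=L\sqrt{3/n}.$$
Hence $\lambda_1\sim n/3$, while $\lambda_2$ and $\lambda_3$ are $L+O_{\mathbb P}(s)$. In the same basis $V/\lambda_2=a\Phi$, where $a=n/L$ and
$$\Phi\overset{\mathbb P}\longrightarrow\operatorname{diag}\Big(\tfrac13\sum_j\theta_i\theta_j(1-\theta_i\theta_j)\Big)_{i\le3}=\tfrac1{27}\operatorname{diag}(6,6,4).$$
The assumptions on $L$ give $a/s\to0$ and $s^2/n\to0$.

Let $\Xi^\circ$ and $\Phi^\circ$ be the compressions of $\Xi$ and $\Phi$ to $b^\perp$. Use an orthonormal basis of $b^\perp$ that converges to
$$(1,-1,0)/\sqrt2,\qquad(1,1,-4)/\sqrt{18}.$$
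Associate with a symmetric $2\times2$ matrix $S$ the vector $((S_{11}-S_{22})/2,\,S_{12})$. The eigenvalues of $S$ are $\frac12\operatorname{tr}S$ plus or minus the length of this vector. In the limiting basis, the compression of $\operatorname{diag}(d_1,d_2,d_3)$ has vector
$$\big(\tfrac29(d_1+d_2-2d_3),\ \tfrac16(d_1-d_2)\big).$$
The vectors $x$ of $\Xi^\circ$ and $f$ of $\Phi^\circ$ therefore satisfy
$$x\overset d\longrightarrow\frac{(4Z_1,\sqrt3Z_2)}{\sqrt{54}},\qquad f\overset{\mathbb P}\longrightarrow\Big(\frac8{243},0\Big).\tag{5.1}$$
In particular $1/\|x\|=O_{\mathbb P}(1)$.

Eliminating the direction $b$ by (4.5) gives
$$\lambda_2=L+\lambda_1(s\Xi^\circ)+O_{\mathbb P}(s^2/n),$$
$$\lambda_2(P+V/\lambda_2)=L+\lambda_1(s\Xi^\circ+a\Phi^\circ)+O_{\mathbb P}(s^2/n).$$
The component of $u_2$ along $b$ is $O_{\mathbb P}(s/n)$. Its component in $b^\perp$ is a leading eigenvector of a matrix $s\Xi^\circ+O_{\mathbb P}(s^2/n)$. Thus $u_2$ is within $O_{\mathbb P}(s/n)$ of a leading unit eigenvector of $\Xi^\circ$, and
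$$\eta_2=a\big(\tfrac12\operatorname{tr}\Phi^\circ+\langle f,x\rangle/\|x\|\big)+O_{\mathbb P}(as/n).$$
Since $as/n\to0$, a Taylor expansion in $a/s$ yields
$$\begin{aligned}\lambda_2(P+V/\lambda_2)-\lambda_2-\eta_2&=\|sx+af\|-s\|x\|-a\frac{\langle f,x\rangle}{\|x\|}+o_{\mathbb P}(1)\\&=\frac{a^2}{2s}\Big(\frac{(f_1x_2-f_2x_1)^2}{\|x\|^3}+o_{\mathbb P}(1)\Big)+o_{\mathbb P}(1).\end{aligned}$$
Define $\zeta_n$ to be $L^3/n^{5/2}$ times the left side. We have $a^2/(2s)=n^{5/2}/(2\sqrt3L^3)$ and $L^3/n^{5/2}=O(1)$, so (5.1) gives $\zeta_n\overset d\to\zeta$.

Now apply Theorem 4(a). Here its vector $v$ is the second eigenvector of $P+V/\lambda_2$. The Davis–Kahan theorem gives $\|vv^\top-u_2u_2^\top\|_F=O_{\mathbb P}(a/s)$, so $v^\top Ev=u_2^\top Eu_2+o_{\mathbb P}(1)$. This proves the stated expansion.

Given the labels, $u_2^\top Eu_2/\sigma_2$ is asymptotically standard normal. Up to $o_{\mathbb P}(1)$, $\sigma_2$ is a continuous positive function of $x/\|x\|$. If $L/n^{5/6}\to c>0$, the statistic in (1.1) therefore converges to
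$$Z_0+c^{-3}\zeta/\sigma(Z_1,Z_2),$$
where $Z_0$ is an independent standard normal variable and $\sigma$ is bounded away from $0$ and $\infty$.

In polar coordinates for $(Z_1,Z_2)$, the variable $\zeta$ is a bounded, almost everywhere positive function of the angle, divided by the radius. The reciprocal of the radius has finite mean and infinite second moment. So the limit has positive mean and infinite variance. If $L/n^{5/6}\to0$, divergence follows because $\zeta>0$ almost surely. ∎

**Proof of Theorem 4(b).** Let $K=4^j$ satisfy $\sqrt n\log n\le K<4\sqrt n\log n$. Take $K$ equally likely blocks with
$$B=\tfrac12\mathbf 1\mathbf 1^\top+\tfrac14H_K,\qquad H_K=(\mathbf 1_4\mathbf 1_4^\top-2I_4)^{\otimes j}.$$
The Hadamard matrix $H_K$ has entries $\pm1$, eigenvalues $\pm\sqrt K$ and trace $\pm K$, and $H_K\mathbf 1=\sqrt K\,\mathbf 1$. So $B$ is nonsingular, $\lambda_1(B)\sim K/2$, and $\lambda_i(B)=\sqrt K/4$ for $2\le i\le K/4$. Every edge has variance $3/16$, so
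$$\lambda_2(P+V/\lambda_2)=\lambda_2+\frac{3n}{16\lambda_2}.$$

With probability tending to one, all block sizes are $\frac nK\big(1+O(\sqrt{K\log n/n})\big)$. Condition on such labels. Ostrowski's theorem gives $\lambda_1\sim n/2$ and
$$\lambda_i=\frac n{4\sqrt K}+O(\sqrt{n\log n})\qquad(2\le i\le K/4).$$
Choose $w=C\sqrt{n\log n}\ge\lambda_2-\lambda_{K/4}$. Let $\Pi_0$ project onto $\ker P$, and set
$$R=\frac{\Pi_0}{\lambda_2}+\frac1w\sum_{i=3}^{K/4}u_iu_i^\top,\qquad u=u_2,\qquad y=REu.$$
Then $y$ is orthogonal to $u_1$ and $u$. Also $\|R\|\le n^{-1/2}$, $\|R\|_F^2=O(K/n)$ and $R(\lambda_2I-P)R\preceq R$. The last inequality gives
$$(u+y)^\top(A-\lambda_2I)(u+y)\ge u^\top Eu+u^\top EREu+y^\top Ey.\tag{5.2}$$
The first term on the right is $O_{\mathbb P}(1)$. By (4.6), which holds for any deterministic symmetric $R$, and by Hanson–Wright,
$$u^\top EREu=\tfrac3{16}\operatorname{tr}R+o_{\mathbb P}(1),\qquad\|y\|^2=O_{\mathbb P}(K/n).$$

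We claim that $y^\top Ey=u^\top EREREu$ is $O_{\mathbb P}(1)$. Write $E=\sum_e\xi_eJ_e$, where $e$ runs over pairs $r\le s$ and $J_e$ is the symmetric $0$–$1$ matrix supported on that pair. Then
$$\sum_e\|J_eu\|^2=n,\qquad\sum_e(x^\top J_ex')^2\le2\|x\|^2\|x'\|^2\quad\text{for all }x,x'.$$
Only terms with three equal indices $e$ contribute to the mean, so $|\mathbb E\,y^\top Ey|\le n\|R\|^2\le1$. Put $\alpha=1+\|R\|\|E\|$, which has bounded moments. Setting $\xi_e$ to zero changes $y^\top Ey$ by at most
$$2|u^\top J_eREy|+|y^\top J_ey|+C\alpha\|R\|\|J_eu\|.$$
The squares of these bounds sum to at most $C\alpha^4$. Efron–Stein now proves the claim.

We have $\operatorname{tr}R=(n-K)/\lambda_2+(K/4-2)/w$. Both $K/\lambda_2$ and $(K/n)\operatorname{tr}R$ tend to zero. By (5.2), the Rayleigh quotient $\varrho$ of $A$ at $u+y$ therefore satisfies
$$\varrho\ge\lambda_2+\frac{3n}{16\lambda_2}+c\sqrt{\log n}-O_{\mathbb P}(1).$$
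Finally, compress $A$ to the span of $u_1$ and $u+y$. The diagonal entries are $(1+o_{\mathbb P}(1))n/2$ and $\varrho\le\lambda_2+\|E\|$. The off-diagonal entry has modulus at most $\|E\|=O_{\mathbb P}(\sqrt n)$. The smaller eigenvalue of the compression is thus at least $\varrho-O_{\mathbb P}(1)$, and by interlacing so is $\hat\lambda_2$. ∎
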